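# MINIMUM DISTANCE REGRESSION-TYPE ESTIMATES ON ARBITRARILY FINE NETS: OPTIMAL RATES AND DOUBLE DESCENT

Claude

*Autonomous unpublished manuscript*

**Abstract.** The minimum distance estimate of a $q$-smooth regression-type function of $d$ variables is computed on a net whose mesh is tuned to the sample size. We ask what happens when the net is refined, or omitted. The empirical distance then no longer tends to zero at the true function. Nevertheless, under a condition on the conditional median and for $q>d/2$, the estimate attains the rate $n^{-q/(2q+d)}$ in $L_2$, on every sufficiently fine net and with no net at all. At intermediate meshes it can be inconsistent. For Lipschitz functions on an interval and normal errors, the order of the worst-case risk is determined at every mesh, and it follows a double descent curve. The upper bounds hold under $\varphi$-mixing.

*Key words and phrases:* Double descent, Kolmogorov's entropy, median regression, minimum distance estimation, $\varphi$-mixing, rate of convergence.

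## 1. Introduction

Let $(X_i,Y_i)$, $i\ge1$, be a stationary sequence in $[0,1]^d\times\mathbb R$. Suppose that, given $X_i=x$, the response has density $f(\cdot\mid\theta_0(x))$, where $f$ is known and $\theta_0$ belongs to a class $\Theta$ of $q$-smooth functions. The minimum distance estimate of $\theta_0$ starts from a net of $\Theta$ of mesh $a$. Each pair of net points determines, at each $X_i$, the set on which one of the two conditional densities exceeds the other. The estimate is the net point which best reproduces the observed frequencies of all these sets.

The method is due to Yatracos (1985, 1989*a*, 1992), and was carried over to $\varphi$-mixing observations by Roussas and Yatracos (1996). If $H=a^{-d/q}$ denotes the order of Kolmogorov's entropy, the $L_1$ error is at most of order $a+(H/n)^{1/2}$. Accordingly, one takes $a=n^{-q/(2q+d)}$.

Our question is whether the net is needed. The bound just quoted is void once $H\ge n$, and this reflects a real failure. Without a net, the comparison sets shatter the sample, and for normal errors the empirical distance is at least $1/2$ at every candidate, including $\theta_0$.

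Later work avoids this situation. Nicoleris and Yatracos (1997) and Li *et al.* (2021) retain a net. Devroye and Lugosi (2001) dispense with it when the comparison sets form a Vapnik–Chervonenkis class. The related estimates of Baraud (2021) and Baraud and Maillard (2025) are analysed through the complexity of the family of comparisons. In his study of regression depth, Gao (2020) first truncates a Fourier expansion. We know of no consistency result for the present estimate in the shattering regime.

It turns out that shattering converts the estimate into a kind of median regression. For normal errors and no net, the empirical distance at $\theta$ is, apart from the treatment of ties,

$$\frac12+\sup_{m\in\Theta}\frac1n\sum_{i=1}^n\operatorname{sgn}\{Y_i-m(X_i)\}\Big[\Phi\{m(X_i)-\theta(X_i)\}-\frac12\Big].$$

With $\Phi$ linearized, the supremum measures the violation of the optimality condition for least absolute deviations, written in the form of Minty (1962). Exploiting this, we obtain for a wide range of families $f$ the $L_1$ risk bound

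$$\rho_n(a)=a+r_n+\min\{(H/n)^{1/2},(n/H)^{1/2}\},\tag{1.1}$$

where $r_n=n^{-q/(2q+d)}$ if $q>d/2$. For $q=d=1$ and normal errors, (1.1) is exact in the worst case over economical nets. Thus, with $a=n^{-\beta}$, the worst-case risk has the following orders.

| $0\le\beta\le1/3$ | $1/3\le\beta\le1$ | $1\le\beta\le5/3$ | $\beta\ge5/3$ |
|---|---|---|---|
| $n^{-\beta}$ | $n^{-(1-\beta)/2}$ | $n^{-(\beta-1)/2}$ | $n^{-1/3}$ |

This is the shape called double descent by Belkin *et al.* (2019). Here, however, it is the comparison sets that interpolate the data, and not the estimate.

We also identify cases in which the net cannot be omitted: Bernoulli responses, exponential responses with small mean, and Lipschitz functions of three or more variables. The lower bounds at intermediate meshes use specially constructed nets, whose log-cardinality is minimal up to a constant factor. They are not asserted for every net, and exactness of the whole curve is asserted only for $q=d=1$.

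Section 2 contains the assumptions and two probability inequalities, whose proofs are in the Appendix. The main results are stated and proved in Section 3. Limits are taken as $n\to\infty$ unless indicated otherwise, and $c,C$ denote positive constants which may change from line to line.

## 2. Definitions, assumptions, and auxiliary results

Let $\mathcal X=[0,1]^d$, $I=[s_-,s_+]$ and $q=p+\alpha$, where $p\ge0$ is an integer and $0<\alpha\le1$. Write $[\theta]_q$ for the largest $\alpha$-Hölder constant of the partial derivatives of $\theta$ of order $p$.

**Definition 2.1.** The set $\Theta$ consists of all $\theta:\mathcal X\to I$ with $[\theta]_q\le L$. For $b>0$, a function $m$ is *$b$-interior* if $s_-+b\le m\le s_+-b$ and $[m]_q\le L-b$.

**Definition 2.2.** Let $0\le a\le1$ and $H=a^{-d/q}\in[1,\infty]$. A closed set $T\subset\Theta$ is an *$a$-net* if every element of $\Theta$ is within sup-distance $a$ of $T$. It is *$B$-economical* if $\log|T|\le BH$.

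The case $a=0$ means $T=\Theta$. The set $\Theta$ is convex and compact, and for some $B$ it has $B$-economical nets of every mesh (Kolmogorov and Tikhomirov (1961)).

Put $P_ng=n^{-1}\sum_{i\le n}g(X_i,Y_i)$ and $Pg=Eg(X_1,Y_1)$. The argument $x$ of functions on $\mathcal X$ is often suppressed. The norms $\|\cdot\|_1$ and $\|\cdot\|_2$ refer to the law of $X_1$. We set $\operatorname{sgn}0=1$, and read expectations as outer expectations where necessary. Let $Q_s$ be the law with density $f(\cdot\mid s)$, and let

$$G(y\mid s)=Q_s(-\infty,y]-\tfrac12 .$$

ASSUMPTIONS.

(A1) The sequence $(X_i,Y_i)$ is strictly stationary and $\varphi$-mixing, with $\sum_k\varphi(k)<\infty$. Given $X_1=x$, the law of $Y_1$ is $Q_{\theta_0(x)}$, where $\theta_0\in\Theta$.

(A2) $P(|X_i-X_j|\le h)\le Ch^d$ for all $i\ne j$ and $h>0$.

(A3) The $f(\cdot\mid s)$, $s\in I$, are Lebesgue densities on an open interval $J$. There is a symmetric Lipschitz function $\tau:I^2\to J$ such that, for $s<t$, the difference $f(y\mid t)-f(y\mid s)$ has the sign of $y-\tau(s,t)$. With $\tau(s)=\tau(s,s)$,

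$$\tau(s)\le\tau(s,t)\le\tau(t),\qquad \tau(t)-\tau(s)\ge c(t-s).$$

On $\tau(I)\times I$, the function $G$ is continuously differentiable, with $\partial_yG>0>\partial_sG$.

(A4) There is a $b$-interior function $m_0$ with $G(\tau(m_0)\mid\theta_0)=0$ on $\mathcal X$.

*Remark 2.1.* Under (A3), the total variation distance between $Q_s$ and $Q_t$ is $|G(\tau(s,t)\mid s)-G(\tau(s,t)\mid t)|\asymp|s-t|$, as required by Roussas and Yatracos (1996).

Assumption (A3) holds, with $\tau(s,t)=(s+t)/2$, for the shifts of any continuous, positive, even density which is strictly decreasing on $[0,\infty)$. We call these *symmetric location families*. They include the normal, Laplace and Cauchy families, and for them $m_0=\theta_0$.

It also holds for natural exponential families with a continuous positive carrier density, indexed by a compact interval of interior values of the mean. There $\tau(s)=s$, and (A4) says that the conditional median is interior to $\Theta$.

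For $n\ge3$, define

$$r_n=\begin{cases}n^{-q/(2q+d)},&q>d/2,\\ n^{-1/4}(\log n)^{1/2},&q=d/2,\\ n^{-q/(2d)},&q<d/2.\end{cases}$$

In all cases $n^{-q/d}\le r_n^2$ and $r_n^{-d/q}\le nr_n^2$. These are the rates for minimum contrast estimates in Birgé and Massart (1993). The next two lemmas are of a familiar kind; the second is in the offset form used by Liang *et al.* (2015).

LEMMA 2.1. *Assume* (A1). *If $|g|\le M$ and $0\le\lambda\le c/M$, then*

$$E\exp\{\lambda n|(P_n-P)g|\}\le6\exp(Cn\lambda^2Pg^2).\tag{2.1}$$

*For any $N$ functions bounded by $M$,*

$$E\max_{j\le N}|(P_n-P)g_j|\le CM\{\log(2N)/n\}^{1/2}.\tag{2.2}$$

LEMMA 2.2. *Assume* (A1). *Let $\mathcal H$ be a class of functions bounded by $M$, whose sup-norm $\delta$-entropy is at most $M\delta^{-d/q}$ for $\delta\le1$. For every $\epsilon>0$,*

$$E\sup_{g\in\mathcal H}\big[\,|(P_n-P)g|-\epsilon Pg^2\big]_+\le C_{\epsilon,M}\,r_n^2 .$$

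Lemma 2.2 will be applied to bounded Lipschitz images of $\Theta$ or $\Theta^2$.

## 3. Statement and proof of the main results

For $\theta_1,\theta_2\in\Theta$, let $A_i=\{y:f(y\mid\theta_1(X_i))>f(y\mid\theta_2(X_i))\}$. For closed $T\subset\Theta$ and $\theta\in\Theta$, set

$$D_T(\theta)=\sup_{\theta_1,\theta_2\in T}\Big|\frac1n\sum_{i=1}^n\{1_{A_i}(Y_i)-Q_{\theta(X_i)}(A_i)\}\Big|.\tag{3.1}$$

By Remark 2.1,

$$|D_T(\theta)-D_T(\theta')|\le CP_n|\theta-\theta'|.\tag{3.2}$$

Hence $D_T$ attains its minimum on $T$. The minimum distance estimate $\hat\theta$ is any minimizer, and all results hold however ties are resolved.

THEOREM 3.1. *Assume* (A1)–(A4), *and let $T$ be any $a$-net, $0\le a\le1$. Then*

$$E\|\hat\theta-\theta_0\|_2^2\le C(r_n^2+n/H).\tag{3.3}$$

*If $T$ is $B$-economical, then also $E\|\hat\theta-\theta_0\|_1\le C_B\,\rho_n(a)$. The constants do not depend on $n$, $a$ or $T$, and depend on $\theta_0$ only through $b$.*

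COROLLARY 3.1. (i) *Under* (A1)–(A4), *let $q>d/2$ and $a^{d/q}\le n^{-(4q+d)/(2q+d)}$. Then, for every $a$-net, including $T=\Theta$,*

$$E\|\hat\theta-\theta_0\|_2^2\le Cn^{-2q/(2q+d)}.$$

(ii) *For a symmetric location family and $T=\Theta$, assumption* (A4) *can be dropped: $E\|\hat\theta-\theta_0\|_2^2\le Cr_n^2$ uniformly over $\theta_0\in\Theta$, for all $q$ and $d$.*

By the *normal model* we mean independent pairs with $X_i$ uniform on $\mathcal X$, $Q_s=N(s,1)$, $I=[-1,1]$ and $L=1$. In this model, $n^{-q/(2q+d)}$ is the minimax rate in $L_1$ and $L_2$ (Stone (1982)).

THEOREM 3.2. *Consider the normal model.*

(i) *For all $q$ and $d$, there are a constant $B$ and $B$-economical nets with $H\asymp n$ such that, when $\theta_0=0$, $P(\|\hat\theta-\theta_0\|_1\ge c)\to1$.*

(ii) *Let $q=d=1$, and let $B$ be a sufficiently large constant. For every sequence $a=a_n\in(0,1]$,*

$$\sup_T\sup_{\theta_0}E\|\hat\theta-\theta_0\|_1\asymp a+n^{-1/3}+\min\{(na)^{-1/2},(na)^{1/2}\},$$

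*where $T$ ranges over the $B$-economical $a$-nets and $\theta_0$ over the $\frac12$-interior functions.*

(iii) *Let $q=1$, $d\ge3$ and $T=\Theta$. Then $\sup_{\theta_0\in\Theta}E\|\hat\theta-\theta_0\|_1\asymp n^{-1/(2d)}$, which is slower than the minimax rate.*

PROPOSITION 3.1. *Assume* (A1) *and* (A2), *let $T=\Theta$, and fix $\theta_0$. Then $\|\hat\theta-s_-\|_1\to0$ in probability in each of the following cases:*

(i) (A3) *holds, and $G(\tau(s_-)\mid\theta_0)>0$ on $\mathcal X$;*

(ii) *$Q_s$ is the Bernoulli law with mean $s$, $I\subset(0,1)$, and $\theta_0<1/2$ on $\mathcal X$.*

For example, take exponential responses with mean $\theta_0(x)$, $q>d/2$, and no net. If $\theta_0>s_-/\log2$ throughout, the estimate converges at rate $n^{-q/(2q+d)}$. If $\theta_0<s_-/\log2$ throughout, it converges to the constant $s_-$.

The proofs rest on two deterministic bounds for $D_T$. Let $\Gamma=\{\tau(\theta_1,\theta_2):\theta_1,\theta_2\in\Theta\}$. For $\gamma\in\Gamma$ and $\theta\in\Theta$, put

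$$W(\gamma,\theta)=P_n[\operatorname{sgn}(y-\gamma)G(\gamma\mid\theta)],\qquad \psi_{\gamma,\theta}=|G(y\mid\theta)|-|G(y\mid\theta)-G(\gamma\mid\theta)|.$$

Call $i\le n$ *$h$-isolated* if $|X_i-X_j|>h$ for all other $j\le n$. Let $\pi(h)$ be the proportion of indices which are not $h$-isolated.

LEMMA 3.1. *Assume* (A3), *and let $\theta\in\Theta$. Then $W(\gamma,\theta)\le P_n\psi_{\gamma,\theta}$, and for every $T$,*

$$D_T(\theta)\le\tfrac12+\sup_{\gamma\in\Gamma}P_n\psi_{\gamma,\theta}.\tag{3.4}$$

*If $m$ is $\beta$-interior and $T$ is an $a$-net with $0<a\le\beta/6$, then, with $h=C_1(a/\beta)^{1/q}$ for a suitable constant $C_1$,*

$$D_T(\theta)\ge\tfrac12+W(\tau(m),\theta)-Ca-2\pi(h).\tag{3.5}$$

*If $T=\Theta$ and the $X_i$ are distinct,* (3.5) *holds without its last two terms.*

PROOF. Fix a pair in (3.1), and let $\gamma=\tau(\theta_1,\theta_2)$. Each $A_i$ is empty or is the part of $J$ on one side of $\gamma(X_i)$. So the $i$-th summand has modulus at most $\frac12+\sigma V$, where $V=G(\gamma\mid\theta)$ at $X_i$, and $\sigma$ is the sign of $Y_i-\gamma(X_i)$ (a suitable one of $\pm1$ in case of a tie). With $U=G(Y_i\mid\theta(X_i))$, monotonicity gives $\sigma(U-V)=|U-V|$. Hence $\sigma V\le|U|-|U-V|$, which proves the first two claims.

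For (3.5), let $\chi$ be smooth and supported in the ball of radius $1/2$, with $0\le\chi\le1=\chi(0)$. Put $\sigma_i=\operatorname{sgn}\{Y_i-\tau(m(X_i))\}$ and

$$g(x)=2a\sum_{i\ h\text{-isolated}}\sigma_i\,\chi\{(x-X_i)/h\}.$$

The supports are disjoint, so $\|g\|_\infty\le2a$, and $[g]_q\le Cah^{-q}\le\beta/3$ if $C_1$ is large. Thus $m-g$ and $m-3g$ lie in $\Theta$. Choose $\theta_1,\theta_2\in T$ within $a$ of them, respectively.

Let $i$ be isolated. If $\sigma_i=1$, then $m-7a\le\theta_2<\theta_1<m$ at $X_i$. Hence $A_i=\{y>\gamma(X_i)\}$ with $\gamma(X_i)<\tau(m(X_i))\le Y_i$. If $\sigma_i=-1$, the situation is symmetric. In both cases $Y_i\in A_i$, and the summand equals

$$\tfrac12+\sigma_iG(\gamma(X_i)\mid\theta(X_i)),\qquad\text{with }|\gamma(X_i)-\tau(m(X_i))|\le Ca.$$

The remaining summands are at least $-1$, and (3.5) follows. Finally, $\Theta$ is an $a$-net for every $a>0$, so the last claim is obtained by letting $a\downarrow0$. □

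PROOF OF THEOREM 3.1. Since the loss is bounded, in proving (3.3) we may assume that $H\ge n$ and that $n$ is large. Then $a\le n^{-q/d}\le\min(r_n^2,b/12)$.

We first bound the criterion at $\theta_0$. Given $X_1$, the variable $U=G(Y_1\mid\theta_0(X_1))$ is uniform on $[-\frac12,\frac12]$, and $E|U|-E|U-z|=-z^2$ for $|z|\le\frac12$. Therefore

$$P\psi_{\gamma,\theta_0}=-P\,G(\gamma\mid\theta_0)^2\le-P\psi_{\gamma,\theta_0}^2 .$$

As $\psi_{\gamma,\theta_0}$ is Lipschitz in $\gamma$, Lemma 2.2 and (3.4) give

$$E[D_T(\theta_0)-\tfrac12]_+\le Cr_n^2.\tag{3.6}$$

Next we bound the criterion from below at an arbitrary $\theta\in\Theta$. Put $v=\theta-\theta_0$, $m_t=m_0+tv$ and $\gamma_t=\tau(m_t)$. By (A3) and (A4), there is $t_0\in(0,1]$, independent of $\theta$, such that for $0\le t\le t_0$ the function $m_t$ is $b/2$-interior and

$$\operatorname{sgn}(v)\,G(\gamma_t\mid\theta_0)\ge ct|v|,\qquad c|v|\le-\operatorname{sgn}(v)\,G(\gamma_t\mid\theta)\le C|v|.\tag{3.7}$$

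Indeed, the second relation holds at $t=0$, and its middle term changes by at most $Ct|v|$. Define

$$\omega_\theta(x,y)=\frac1{t_0}\int_0^{t_0}\operatorname{sgn}(y-\gamma_t)\,G(\gamma_t\mid\theta)\,dt.$$

Since $E[\operatorname{sgn}(Y_1-z)\mid X_1]=-2G(z\mid\theta_0(X_1))$, relations (3.7) imply

$$P\omega_\theta\ge c\|v\|_2^2,\qquad|\omega_\theta|\le C|v|.\tag{3.8}$$

The averaging over $t$ removes the discontinuity of the sign: for fixed $(x,y)$, $\omega_\theta$ is a uniformly Lipschitz function of the number $v=v(x)$. For two values with $vv'\le0$, this follows from (3.8). Suppose that $0<v'<v$, the negative case being similar. The factors $G$ differ by at most $C(v-v')$. The signs differ only if $tv'\le w\le tv$, where $w$ solves $\tau(m_0+w)=y$. Such $t\in[0,t_0]$ fill an interval of length at most $t_0(1-v'/v)$, on which both integrands are bounded by $Cv$. Their contribution is again at most $C(v-v')$.

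Lemma 2.2 thus applies to $\{\omega_\theta\}$, and by (3.8),

$$E\sup_{\theta\in\Theta}\big[c\|\theta-\theta_0\|_2^2-P_n\omega_\theta\big]_+\le Cr_n^2.\tag{3.9}$$

Now average (3.5) over $m=m_t$. Since $D_T(\hat\theta)\le D_T(\theta_0)+Ca$ by (3.2), we get

$$P_n\omega_{\hat\theta}\le D_T(\theta_0)-\tfrac12+Ca+2\pi(h).$$

By (A2), $E\pi(h)\le Cnh^d\le Cn/H$. If $a=0$, the last two terms are absent, because the $X_i$ are almost surely distinct. Together with (3.6) and (3.9), this proves (3.3).

The $L_1$ bound follows from (3.3) when $H\ge n$. For $H<n$ we use the argument of Yatracos (1985). Choose $\theta_*\in T$ within $a$ of $\theta_0$. Taking the pair $(\hat\theta,\theta_*)$ in (3.1) gives

$$cP_n|\hat\theta-\theta_*|\le D_T(\hat\theta)+D_T(\theta_*)\le2D_T(\theta_0)+Ca.$$

The summands of $D_T(\theta_0)$ are bounded, centered functions of $(X_i,Y_i)$. By (2.2), both $D_T(\theta_0)$ and $\max_{\theta\in T}\big|(P_n-P)|\theta-\theta_*|\big|$ have mean at most $C_B(H/n)^{1/2}$. Hence $E\|\hat\theta-\theta_0\|_1\le C_B\{a+(H/n)^{1/2}\}$. □

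*Remark 3.1.* Let $\mu=\tau(m_0)$. Since $\psi_{\gamma,\theta_0}=\int_\mu^\gamma\operatorname{sgn}(y-z)f(z\mid\theta_0)\,dz$, the proof of (3.3) needs from the true conditional law on $J$ only that

$$\operatorname{sgn}(z-\mu(x))\,E[\operatorname{sgn}(Y_1-z)\mid X_1=x]\le-c|z-\mu(x)|,\qquad z\in\tau(I).$$

Thus (3.3) survives any misspecification of $f$ which preserves the conditional median in this sense.

PROOF OF COROLLARY 3.1. Under the condition of (i), $n/H\le r_n^2$.

In (ii), $m_t=\theta_0+t(\theta-\theta_0)$ lies in $\Theta$ by convexity. Apply the last claim of Lemma 3.1 to the interior function $(1-\epsilon)m_t+\epsilon(s_-+s_+)/2$, and let $\epsilon\downarrow0$. The $i$-th term of $W$ converges to its value at $m_t$, unless $v(X_i)\ne0$ and $Y_i=m_t(X_i)$. This excludes finitely many $t$. Hence $D_\Theta(\theta)\ge\frac12+P_n\omega_\theta$, and the rest of the preceding proof does not involve $b$. □

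PROOF OF THEOREM 3.2. The upper bounds are contained in Theorem 3.1 and Corollary 3.1. In the normal model $\Gamma=\Theta$, and $G(y\mid s)=G(y-s)$ with $G=\Phi-\frac12$.

The mean of $\psi_{\gamma,\theta}$ under $Q_{\theta(x)}$ is $-G(\gamma-\theta)^2$. Under $Q_{\theta_0(x)}$ it differs from this by at most $C|\gamma-\theta||\theta-\theta_0|$. Lemma 2.2 therefore gives, uniformly in $\gamma,\theta\in\Theta$,

$$W(\gamma,\theta)\le P_n\psi_{\gamma,\theta}\le-c\|\gamma-\theta\|_2^2+C\|\theta-\theta_0\|_2^2+O_P(r_n^2).\tag{3.10}$$

In Steps 1–5, $\theta_0=0$.

*Step 1. Adding a cluster to a net.* Put

$$e_i(\gamma,\theta)=\tfrac12\operatorname{sgn}\{Y_i-\gamma(X_i)\}+G\{\gamma(X_i)-\theta(X_i)\}.$$

For a fixed pair with midpoint $\gamma$, the $i$-th summand of (3.1) is almost surely $\operatorname{sign}(\theta_1-\theta_2)(X_i)\,e_i(\gamma,\theta)$, where $\operatorname{sign}0=0$. Also,

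$$|e_i|\ge\Phi(-2),\qquad n^{-1}\textstyle\sum_i|e_i(\gamma,\theta)|=\frac12+W(\gamma,\theta).$$

Let $T_0$ be a finite $a$-net, and let $\mathcal G$ be a finite set of smooth functions. Let $u\in(0,1)$ be such that $\{\theta=u\}$ is a null set for each $\theta\in T_0$; this excludes only countably many $u$. Set

$$T_1=T_0\cup\{u\},\qquad T=T_0\cup\{u+\epsilon g:g\in\mathcal G\},$$

$$D^*(\theta)=\max_{g,g'\in\mathcal G}\Big|\frac1n\sum_i\operatorname{sign}(g-g')(X_i)\,e_i(u,\theta)\Big|.$$

For fixed $n$, as $\epsilon\downarrow0$, $D_T$ converges almost surely to $\max(D_{T_1},D^*)$, uniformly on $\Theta$. We always take a nonrandom $\epsilon$ so small that $T\subset\Theta$, $\|\epsilon g\|_\infty\le u/2$ on $\mathcal G$, and

$$P\big\{\sup\nolimits_\Theta|D_T-\max(D_{T_1},D^*)|>n^{-3}\big\}\le1/n.\tag{3.11}$$

*Step 2. A shattering cluster.* Divide $\mathcal X$ into at least $n^3$ equal cubes. For each cube take a smooth bump which is positive in its interior and zero elsewhere. Let $\mathcal G$ consist of $0$ and of $3^n$ sums of these bumps with independent random signs.

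With probability tending to one, the $X_i$ lie in different cubes. A given sign pattern at the $X_i$ is then missed with probability $(1-2^{-n})^{3^n}\to0$. By Fubini's theorem, the signs can be fixed so that, with probability tending to one, $D^*(\theta)=\frac12+W(u,\theta)$ for all $\theta$.

Suppose that $u=u_n\le\frac12$ satisfies $r_n=o(u)$, $a=o(u^2)$ and $n/H=O(u^2)$. Let $\theta'\in T_0$ be within $a$ of the constant $-u$. We claim that, with this cluster,

$$P\{D_{T_1}(\theta')\le\tfrac12-u^2\}\to1\quad\text{implies}\quad P(\|\hat\theta\|_1\ge cu)\to1.\tag{3.12}$$

Indeed, $\|\hat\theta\|_2=O_P(u)$ by (3.3). Lemma 2.2, in which $\epsilon$ is arbitrary, then yields

$$W(u,\theta)=-2G(u)\int G(u-\theta)\,dx+o_P(u^2)$$

for both $\theta=\hat\theta$ and $\theta=\theta'$. Since $2G(u)G(2u)<u^2$, the inequality $D_T(\hat\theta)\le D_T(\theta')$ and (3.11) give $W(u,\hat\theta)\le-2G(u)G(2u)+o_P(u^2)$. Thus

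$$G(2u)-o_P(u)\le\int G(u-\hat\theta)\,dx\le G(u)+\|\hat\theta\|_1,$$

and (3.12) follows.

*Step 3. Proof of* (i). Take $H=\delta n$, let $T_0$ be a smallest $a$-net, and let $u$ be a constant admissible for all $n$. By Hoeffding's inequality, $D_{T_1}(0)\le C\delta^{1/2}$ with probability tending to one. By (3.2), $D_{T_1}(\theta')\le C(\delta^{1/2}+u+a)\le\frac14$ on this event, if $\delta$ and $u$ are small and $n$ is large. Now (3.12) applies, and $\log|T|\le C(H+n)\le BH$.

*Step 4. The second descent.* Let $q=d=1$, $k=\lceil2/a\rceil$ and $h=1/k$. We use the broken lines of Kolmogorov and Tikhomirov. Let $Z$ consist of the $\theta\in\Theta$ with $\theta(0)\in2h\mathbb Z$ and slope $\pm1$ on each cell $((j-1)h,jh)$. Then $\log|Z|\le C/a$.

To see that $Z$ is an $a$-net, round $(1-h)\theta(jh)$ to the nearest point of $h(j+2\mathbb Z)$, breaking ties upward. Successive rounded values differ by $\pm h$. Their linear interpolant is within $h$ of $(1-h)\theta$, because the difference is monotone on each cell.

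Suppose that $na\le\Lambda$ for a constant $\Lambda$, and that $\kappa=(na)^{1/2}$ satisfies $\kappa n^{1/3}\to\infty$. Take $T_0=Z$ and the cluster of Step 2. Choose $u\in h\mathbb Z$ with $u/\kappa\to\eta$, where $\eta>0$ is small. The difference of any two members of $T_1$ has constant sign on each cell.

Let $N$ count the cells containing exactly two design points, one with response above $1$ and the other with response below $-1$. Then

$$EN=n(n-1)h\,\Phi(-1)^2(1-h)^{n-2}\ge c_\Lambda n\kappa^2\to\infty,$$

and $EN(N-1)\le(1-h)^{-4}(EN)^2$. Hence $N/EN\to1$ in probability.

In each of these cells, the two $e_i$ have opposite signs for every midpoint $\gamma$. By this cancellation and (3.10),

$$D_{T_1}(\theta')\le\tfrac12+\sup_\gamma W(\gamma,\theta')-2\Phi(-2)N/n\le\tfrac12+Cu^2-c_\Lambda\kappa^2+o_P(\kappa^2).$$

For small $\eta$, (3.12) gives $E\|\hat\theta\|_1\ge c(na)^{1/2}$. Moreover, $\log|T|\le C(1+\Lambda)/a$.

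*Step 5. The ascent.* Keep $q=d=1$. Suppose now that $na\ge\Lambda$, with $\Lambda$ large, and that $\kappa=(na)^{-1/2}$ satisfies $\kappa n^{1/3}\to\infty$. Call $\theta\in Z$ *accurate* if $\|\theta\|_1\le\kappa$. By the Lipschitz property, such a function has $\|\theta\|_\infty\le2\kappa^{1/2}\le1/16$.

For accurate $\theta$, let $\bar\theta$ equal $\theta$ on $[0,\frac12]$ and continue with slope $1$. Then $\bar\theta\in\Theta$, $0\le\bar\theta-\theta\le1$, and $\bar\theta-\theta\ge\frac18$ on $[\frac34,1]$. Consequently,

$$\theta^+=\theta+96\kappa(\bar\theta-\theta)\in\Theta,\qquad2\kappa\le\|\theta^+\|_1\le97\kappa.$$

Let $T_0$ consist of $Z$ and all the $\theta^+$, and take an admissible $u\in(\frac12,1)$.

Divide $[0,\frac12]$ into $M=\lceil\lambda/a\rceil$ equal intervals, where $\lambda\ge1$ and $\Lambda\ge2\lambda$, so that $M\le n$. Add one more interval, $R_0=[1-1/n,1]$. Let $\mathcal G$ consist of all sums, with signs $\pm1$, of bumps on these $M+1$ intervals. Then $\log|T|\le C\lambda/a$ and, with $R$ running over the intervals,

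$$D^*(\theta)=\frac1n\sum_R\Big|\sum_{X_i\in R}e_i(u,\theta)\Big|.$$

For $\theta=0$ and $R\ne R_0$, the inner sum has second moment of order $n/M$ and fourth moment at most $C(n/M)^2$. Its mean modulus is therefore at least $c(n/M)^{1/2}$. Since $D^*(0)$ has variance $O(1/n)$ by bounded differences, $D^*(0)\ge c\lambda^{1/2}\kappa$ with probability tending to one.

By Hoeffding's inequality, $D_{T_1}(0)$ and $\max_{\theta\in T_0}\big|(P_n-P)|\theta|\big|$ are at most $C\kappa$ with probability tending to one, where $C$ does not depend on $\lambda$. Fix $\lambda$ large, and then $\Lambda$. The Lipschitz bound (3.2), which also holds for $D^*$, shows that with probability tending to one,

$$D^*(\theta)\ge D_{T_1}(\theta^+)+\kappa\quad\text{for all accurate }\theta.$$

With probability bounded away from zero, $R_0$ contains exactly one design point $X_i$, and $Y_i>u$. The contribution of $R_0$ to $D^*(\theta)$ is then $n^{-1}\Phi\{u-\theta(X_i)\}$. As $\theta^+=\theta$ on $[0,\frac12]$, it follows that

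$$D^*(\theta)\ge D^*(\theta^+)+c\kappa/n\quad\text{for all accurate }\theta.$$

By (3.11), with probability bounded away from zero no accurate function minimizes $D_T$. All other members of $T$ have norm exceeding $\kappa$. Hence $E\|\hat\theta\|_1\ge c(na)^{-1/2}$.

*Step 6. Proof of* (ii). Choose $B$ large enough for the nets of Steps 4 and 5, with $\Lambda$ as in Step 5. The worst-case risk is at least $cn^{-1/3}$ by the minimax bound. It is at least $ca$, since every member of $Z$ has $L_1$ norm at least $h/2$. Every subsequence has a further subsequence along which either $\min\{(na)^{1/2},(na)^{-1/2}\}=O(n^{-1/3})$, or one of Steps 4 and 5 applies. This proves (ii).

*Step 7. Proof of* (iii). We choose $\theta_0$ so that no function close to it can fit the noise, while functions a little farther away can. A comparable mechanism is used for convex least squares by Kur *et al.* (2024).

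Put $w=n^{-1/d}=r_n^2$ and $c_0=G'(0)$. Let $1/h$ be an integer with $h/w^{1/2}\to\eta>0$, and let $\theta_0(x)=\operatorname{dist}(x_1,2h\mathbb Z)$.

For a possibly random $g\in\Theta-\Theta$ with $\|g\|_2^2=O_P(w)$, Lemma 2.2 gives $P_ng^2=O_P(w)$, and the Lipschitz property gives $\|g\|_\infty=o_P(1)$. Hence

$$P_n|g|^3=o_P(w).\tag{3.13}$$

Let $\tilde\theta$ minimize $P_n|y-\theta|$ over $\Theta$. Since $P(|y-\theta|-|y-\theta_0|)\ge c\|\theta-\theta_0\|_2^2$, Lemma 2.2 yields $\|\tilde\theta-\theta_0\|_2^2=O_P(w)$. Let $\gamma$ maximize $P_n\psi_{\gamma,\tilde\theta}$ over $\Theta$. The maximum is nonnegative, so $\|\gamma-\tilde\theta\|_2^2=O_P(w)$ by (3.10). Also,

$$\psi_{\gamma,\tilde\theta}=\int_{\tilde\theta}^{\gamma}\operatorname{sgn}(y-z)G'(z-\tilde\theta)\,dz=c_0(|y-\tilde\theta|-|y-\gamma|)+O(|\gamma-\tilde\theta|^3).$$

By (3.4), (3.13) and the definition of $\tilde\theta$, we conclude that

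$$D_\Theta(\hat\theta)\le D_\Theta(\tilde\theta)\le\tfrac12+o_P(w).$$

Let $\delta_i$ be the distance from $X_i$ to its nearest neighbour. The values

$$m(X_i)=\tfrac14\operatorname{sgn}(Y_i)\min(|Y_i|,\delta_i,w)$$

extend to a $\frac12$-Lipschitz function $m$ with $|m|\le w/4$. Since $EP_n|m|\ge cw$, there is $c_1>0$, independent of $\eta$, with $P(P_n|m|\ge c_1w)\ge c_1$. Corollary 3.1 gives $\|m-\hat\theta\|_2^2=O_P(w)$. Hence, by Lemma 3.1 and (3.13),

$$c_0\{P_n|m|-P_n[\operatorname{sgn}(y)\hat\theta]\}=W(m,\hat\theta)+o_P(w)\le o_P(w).\tag{3.14}$$

Let $\mathcal V$ be the set of $v=\theta-\theta_0$ with $\theta\in\Theta$ and $\|v\|_1\le\epsilon^2h$, where $\epsilon<\frac12$. Since $|\nabla\theta|\le1=|\nabla\theta_0|$ almost everywhere, $|\nabla v|^2\le-2\nabla\theta_0\cdot\nabla v$. Multiply this by $\min\{1,\operatorname{dist}(x_1,h\mathbb Z)/(\epsilon h)\}$, and integrate by parts in each slab on which $\theta_0$ is linear. The right side contributes at most $2\epsilon$. The multiplier differs from $1$ on a set of measure $2\epsilon$, so $\|\nabla v\|_2^2\le10\epsilon$.

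Let $v_j$ be obtained by averaging $v$ over dyadic cubes of side $2^{-j}$. Then $\|v-v_j\|_\infty\le C2^{-j}$, and Poincaré's inequality gives $\|v_{j+1}-v_j\|_2\le C2^{-j}\epsilon^{1/2}$. Over the $L_2$ unit ball of step functions $g$ of level $j$, the supremum of $|(P_n-P)[\operatorname{sgn}(y)g]|$ has mean at most $(2^{jd}/n)^{1/2}$, by the Cauchy–Schwarz inequality. Summing up to the level with $2^j\asymp\lambda/w$ shows that $V=\sup_{v\in\mathcal V}|(P_n-P)[\operatorname{sgn}(y)v]|$ satisfies

$$EV\le C\big(n^{-1/2}+\epsilon^{1/2}\lambda^{d/2-1}w+w/\lambda\big).$$

Here $n^{-1/2}=o(w)$. Choose $\lambda$ large, and then $\epsilon$ and $\eta$ small, so that eventually $EV\le c_1^2w/8$ and $2h^2\le c_1w/4$.

If $\hat\theta-\theta_0\in\mathcal V$, then $|\int2G(\theta_0)\hat\theta\,dx|\le2h^2$, and so

$$P_n[\operatorname{sgn}(y)\hat\theta]\le2h^2+V+O_P(n^{-1/2}).$$

The event $\{P_n|m|\ge c_1w,\ V\le c_1w/4\}$ has probability at least $c_1/2$. On it, the last display contradicts (3.14), outside a set of probability $o(1)$. Therefore $P(\|\hat\theta-\theta_0\|_1>\epsilon^2h)\ge c_1/2-o(1)$, which proves (iii). □

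PROOF OF PROPOSITION 3.1. (i) The class $\Gamma\times\Theta$ is totally bounded, and the conditional densities are bounded on $\tau(I)$. So the functions defining $W$ have finite $L_1$ bracketing numbers. By the ergodic theorem,

$$W(\gamma,\theta)\to-2P[G(\gamma\mid\theta_0)G(\gamma\mid\theta)]\quad\text{uniformly, almost surely.}$$

Put $z=\tau(s_-)$. For $\gamma\ge z$, both $G(\gamma\mid\theta_0)$ and $G(\gamma\mid s_-)$ are positive and increasing in $\gamma$. The first paragraph of the proof of Lemma 3.1 then gives

$$D_\Theta(s_-)\le\tfrac12+\sup_\gamma W(\gamma,s_-)=\tfrac12-2P[G(z\mid\theta_0)G(z\mid s_-)]+o_P(1).$$

Applying that lemma with constants $m\downarrow s_-$ gives $D_\Theta(\hat\theta)\ge\frac12+W(z,\hat\theta)$ almost surely. Consequently,

$$P\big[G(z\mid\theta_0)\{G(z\mid s_-)-G(z\mid\hat\theta)\}\big]\le o_P(1).$$

The integrand is at least $c(\hat\theta-s_-)\ge0$, which proves (i).

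(ii) The $X_i$ are distinct, so small perturbations of a constant allow each $A_i$ to be chosen freely as $\{0\}$ or $\{1\}$. Hence $D_\Theta(\theta)=P_n|y-\theta|$. This converges uniformly to $P[\theta_0+(1-2\theta_0)\theta]$, and $1-2\theta_0\ge c$ on $\mathcal X$. □

## Appendix

This appendix proves the two inequalities of Section 2. The first combines the doubling argument of Ibragimov (1975) with an Ottaviani-type argument, as used for $\varphi$-mixing sequences by Peligrad (1985).

Let $\mathcal F_j$ be generated by the first $j$ observations. We use two facts. If an event $A$ depends on the observations from time $j+l$ on, then $P(A\mid\mathcal F_j)\le P(A)+\varphi(l)$ almost surely. Square integrable variables separated by a lag $l$ have correlation at most $2\varphi(l)^{1/2}$ (Ibragimov (1962)).

PROOF OF LEMMA 2.1. We may assume that $Pg=0$ and $\sigma^2=Pg^2>0$. Let $S_k=\sum_{i\le k}g(X_i,Y_i)$ and $s_k=(ES_k^2)^{1/2}$. Shifting the second half of $S_{2k}$ by $l$ gives

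$$s_{2k}\le\{2+4\varphi(l)^{1/2}\}^{1/2}s_k+2l\sigma.$$

Take $l=\lceil k^{1/3}\rceil$ and use $\varphi(l)\le C/l$. Iteration shows that $2^{-j/2}s_{2^j}/\sigma$ is bounded. By binary expansion, $s_k^2\le C_2k\sigma^2$ for all $k$.

Fix $l\ge1$ with $\varphi(l)\le1/8$. For an integer $\nu\ge1$, put $x=lM+(8C_2\nu)^{1/2}\sigma$. Discarding $l$ terms and applying Chebyshev's inequality, we obtain

$$P(|S_{j+k}-S_j|>x\mid\mathcal F_j)\le\tfrac14,\qquad k\le\nu.$$

Let $S^*=\max_{k\le\nu}|S_{j+k}-S_j|$. Conditioning at the first passage above $2x$ gives $P(S^*>2x\mid\mathcal F_j)\le\frac14/\frac34=\frac13$. The overshoot is at most $M\le x$, so restarting at successive passages gives $P(S^*>3rx\mid\mathcal F_j)\le3^{-r}$ for integers $r\ge0$. If $3\lambda x\le\log2$, then

$$E(e^{\lambda S^*}\mid\mathcal F_j)\le\sum_{r\ge0}3^{-r}2^{r+1}=6,\qquad\text{and so}\qquad Ee^{\lambda|S_n|}\le6^{1+n/\nu}.$$

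For $0<\lambda\le c/M$, the choice $\nu=\lceil c'/(\lambda\sigma)^2\rceil$ satisfies $3\lambda x\le\log2$, provided $c$ and $c'$ are small. This proves (2.1).

Inequality (2.2) is trivial if $\log(2N)>n$. Otherwise it follows from (2.1) and Jensen's inequality, with $\lambda=cM^{-1}\{\log(2N)/n\}^{1/2}$. □

PROOF OF LEMMA 2.2. Let $\delta_j=2^{-j}r_n$, and let $k$ be the first index with $\delta_k\le r_n^2$. Let $\mathcal H_j$ be a smallest $\delta_j$-net of $\mathcal H$, and let $g_j\in\mathcal H_j$ be nearest to $g$.

For a small constant $\lambda=\lambda(\epsilon,M)$, (2.1) gives

$$E\exp\big\{\lambda n\big[|(P_n-P)g_0|-\tfrac\epsilon2Pg_0^2\big]\big\}\le6.$$

Hence

$$E\max_{g_0\in\mathcal H_0}\big[|(P_n-P)g_0|-\tfrac\epsilon2Pg_0^2\big]_+\le\frac{\log(1+6|\mathcal H_0|)}{\lambda n}\le Cr_n^2.$$

Applying (2.2) to the differences $g_j-g_{j-1}$, we also get

$$E\sup_g|(P_n-P)(g-g_0)|\le2r_n^2+Cn^{-1/2}\sum_{j=1}^k\delta_j^{1-d/(2q)}\le Cr_n^2,$$

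where the last step holds in each of the three cases defining $r_n$. Since $Pg_0^2\le2Pg^2+2r_n^2$, the lemma follows. □
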